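# Sharp Envelopes for Throughput Profiles of Window-Limited Data Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Throughput profiles of dedicated connections are measured at a few round trip times (RTTs), and are then used to predict throughput at other RTTs and to diagnose bottlenecks. We ask how much such measurements determine. We answer this in the product-form model of loss-free window flow control, with a known window $W$, an unknown latency, and an unknown number of single-server stages of unknown speeds. Exact measurements at any $n<W$ RTTs single out two extremal paths, each with at most $n$ distinct speeds. Their profiles enclose every consistent profile at every RTT, and their slowest stages bracket the true bottleneck. These bounds are attained. If $W\ge m+2$, a path with $m$ stages of distinct speeds and positive latency is identified among all paths by any $m+2$ RTTs, and never by fewer. The results follow from a Descartes rule of signs for throughput. We also bound the gap between the envelopes on fine geometric grids, and give confidence bands for bounded, independent, unbiased measurements.

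**Keywords:** Data Transport · Throughput Profile · Closed Queueing Network · Total Positivity · Identifiability

## 1 Introduction

Wide-area transfers pass through disks, filesystems, hosts and routers, and their throughput depends on all of these as well as on the RTT $\tau$. Rao et al. [15] summarize this dependence by the *throughput profile*, the mean throughput as a function of $\tau$. They measure it at seven to eleven RTTs, learn its concave and convex regions, and trace the convex regions to buffer or credit limits. The shape also gives them a guarantee at unmeasured RTTs: throughput lies above the chord in a concave region, and above the smallest observed value in a convex one.

This guarantee uses only the shape. A profile generated by credits circulating through servers is much more constrained than an arbitrary concave-convex curve, which suggests three questions:

(i) What are the best possible bounds at an unmeasured RTT, when even the number of components is unknown?

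(ii) What do end-to-end measurements reveal about the slowest component?

(iii) How many RTTs determine the speeds of all components?

We answer them exactly for the standard closed queueing model of window flow control [4, 16], with single-server stages and a known window. The model captures buffer and credit limits, but omits packet loss and ramp-up.

The answers to (i) and (ii) are given by two paths that reproduce the $n$ measurements. In both, single stages alternate with groups of identical stages. One starts with a single stage, and the other with a group. Every other path that fits the exact data has a profile between theirs (Theorem 2), however many stages it has. The answer to (iii) depends on the ties among the stage speeds and on whether there is latency, but not on where the RTTs are placed (Theorem 3). The results also cover experiments in which the window is lowered as the RTT is raised.

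The common source is a rule of signs (Theorem 1): each sign alternation between two profiles must be matched by one between their sorted service demands. The extremal paths are nonlinear counterparts of the principal representations of moment theory [11], and their alternating form appears in Ursell's work on power sums [18]. Those theories concern measurements that are additive over components, and throughput is not additive. We prove that its sensitivities are totally positive, and pass to arbitrary pairs of paths by the Gale–Nikaidô theorem [7] and a topological argument.

Section 2 defines the model. Section 3 proves the rule of signs and its consequences. Section 4 treats accuracy and noise, Section 5 compares the results with existing methods, and Section 6 lists open questions.

## 2 Path Model and Measurements

A transfer keeps $W$ credits in circulation. Each credit visits a number of single-server stages, each of which is an exponential first-come-first-served server or a processor-sharing server. The mean service that stage $i$ supplies per cycle is its *demand* $d_i$. The credit also spends a mean time $\tau+d_\infty$ in pure delay, where $d_\infty\ge0$ is an unknown additional *latency*. The stationary throughput is [4, 16]

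$$\theta_d(W,\tau)=\frac{G_{W-1}(\tau)}{G_W(\tau)},\qquad \sum_{n\ge0}G_n(\tau)x^n=\frac{e^{(\tau+d_\infty)x}}{\prod_i(1-d_ix)},\tag{2.1}$$

with $G_n=0$ for $n<0$. For one stage and no latency, $1-d_1\theta_d$ is Erlang's loss formula, and the profile is concave and then convex by a theorem of Harel [8].

A *path* is a sequence $d=(d_1,d_2,\ldots;d_\infty)$ with $d_1\ge d_2\ge\cdots\ge0$, $d_\infty\ge0$ and $\sum_i d_i<\infty$. Its indices are ordered as $1<2<\cdots<\infty$, and its bottleneck rate is $1/d_1$. Zero demands represent absent stages. We allow infinitely many positive demands so that limits can be taken, but the extremal paths will be finite.

Differentiating the generating function in $x$ gives

$$nG_n=\sum_{j=1}^n\pi_jG_{n-j},\qquad \pi_1=\tau+d_\infty+\sum_{i<\infty}d_i,\qquad \pi_j=\sum_{i<\infty}d_i^{\,j}\quad(j\ge2).\tag{2.2}$$

Thus $G_n$ is a polynomial in $\pi_1,\ldots,\pi_n$. Also, $\partial_\tau G_n=G_{n-1}$.

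An *operating point* is a pair $p=(W,\tau)$ with integer $W\ge1$ and $\tau>0$. We write $p\prec p'$ if $p\ne p'$, $W\ge W'$ and $\tau\le\tau'$. A *sweep* is a sequence

$$p_1\prec\cdots\prec p_n\quad\text{with}\quad W_a\ge n-a+1\ \text{ for all }a .$$

The main example is a set of $n$ increasing RTTs at one window $W\ge n$, as in an emulation testbed. Another is a load test at one RTT and $n$ different windows. Every subsequence of a sweep is a sweep, and so is the sequence obtained by prefixing $p_0=(W_1+1,\tau_1)$.

For a sign $\sigma=\pm1$, we say that $d-e$ has the *pattern* $(\sigma,k)$ if there are indices $i_1<\cdots<i_k$, possibly including $\infty$, with

$$\sigma(-1)^{a-1}(d_{i_a}-e_{i_a})>0,\qquad a=1,\ldots,k .$$

## 3 Throughput Profiles: Crossings and Envelopes

### 3.1 Sensitivity to Stage Demands

For $u\ge0$, let $G^u_n=\sum_{j\ge0}u^jG_{n-j}$. This is the coefficient in (2.1) after a stage of demand $u$ is added. We have $\partial G_n/\partial d_i=G^{d_i}_{n-1}$ for finite $i$, and $\partial G_n/\partial d_\infty=G^0_{n-1}$. Hence

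$$-\frac{\partial\theta_d(p)}{\partial d_i}=K_d(p,d_i),\qquad-\frac{\partial\theta_d(p)}{\partial d_\infty}=K_d(p,0),$$

where

$$K_d(p,u)=\frac{G_{W-1}G^u_{W-1}-G_WG^u_{W-2}}{G_W^2}.$$

**Lemma 1.** *For every path $d$, sweep $p_1,\ldots,p_k$, and numbers $u_1>\cdots>u_k\ge0$,*

$$\det\big(K_d(p_a,u_b)\big)_{a,b=1}^k>0 .$$

*Proof.* We adapt the Wronskian reduction for Chebyshev systems [11] to the order $\prec$. Put $f_0(n,\tau)=G_n(\tau)$ and $f_b(n,\tau)=-G^{u_b}_{n-1}(\tau)$. Each satisfies $\partial_\tau f(n,\tau)=f(n-1,\tau)$. For such functions,

$$[g_0,\ldots,g_r](n,\tau)=\det\big(g_j(n-i,\tau)\big)_{i,j=0}^r$$

is the Wronskian in $\tau$. Write $U_r=[f_0,\ldots,f_r]$, and $V_r^b=[f_0,\ldots,f_{r-1},f_b]$ for $b\ge r$. Then $V_r^r=U_r$ and $V_1^b(p)=G_W^2K_d(p,u_b)$.

We first show that $U_r(n,\tau)>0$ for $n\ge r$. Let $H_n$ be the coefficients in (2.1) after stages $u_1,\ldots,u_r$ are added. Then $f_j=P_j(\partial_\tau)H$ for $0\le j\le r$, where

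$$P_0(x)=\prod_{i\le r}(1-u_ix),\qquad P_b(x)=-x\prod_{i\le r,\ i\ne b}(1-u_ix).$$

By Vandermonde's identity, the coefficient matrix of $P_0,\ldots,P_r$ in the basis $1,x,\ldots,x^r$ has determinant $(-1)^{r(r+1)/2}\prod_{b<c\le r}(u_b-u_c)$. Reversing the columns of $(H_{n-i-j})$ cancels this sign, so

$$U_r(n,\tau)=\prod_{b<c\le r}(u_b-u_c)\cdot\det\big(H_{n-r-i+j}\big)_{i,j=0}^r .$$

By the Jacobi–Trudi formula, the last determinant is the Schur function $s_\lambda$ of the rectangle $\lambda$ with $r+1$ rows of length $n-r$, specialized by $h_l\mapsto H_l$. Apply the branching rule $s_\lambda(\rho,\rho')=\sum_\mu s_\mu(\rho)s_{\lambda/\mu}(\rho')$ [13, Ch. I], with $\rho$ the specialization given by $e^{\tau x}$ and $\rho'$ that given by the remaining factors. All terms are nonnegative. The term $\mu=\lambda$ is $\tau^{|\lambda|}/|\lambda|!$ times the number of standard tableaux of shape $\lambda$. Hence $U_r>0$.

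For $b>r\ge1$, Jacobi's determinant identity gives

$$\partial_\tau\frac{V_r^b}{U_r}=\frac{U_{r-1}}{U_r^2}\,V_{r+1}^b,\qquad
\frac{V_r^b}{U_r}(n-1)-\frac{V_r^b}{U_r}(n)=\frac{U_{r-1}(n-1)}{U_r(n)\,U_r(n-1)}\,V_{r+1}^b(n),\tag{3.1}$$

where the second identity is at fixed $\tau$.

We now prove the following claim by descending induction on $r$. For every chain $p_1\prec\cdots\prec p_{k-r+1}$ with $W_a\ge k-a+1$, the determinant of $(V_r^b(p_a))$, with columns $b=r,\ldots,k$, is positive. For $r=k$ this says $U_k(p_1)>0$.

Let $r<k$. Go from $p_a$ to $p_{a+1}$ by first raising the RTT and then lowering the window in unit steps. All windows visited are at least $r$. By (3.1),

$$\frac{V_r^b}{U_r}(p_{a+1})-\frac{V_r^b}{U_r}(p_a)=\int V_{r+1}^b\,d\nu_a ,$$

where $\nu_a$ is a nonzero positive measure that does not depend on $b$. It is carried by points $q$ with $p_a\preceq q\prec p_{a+1}$, whose windows are at least $\min(W_a,W_{a+1}+1)\ge k-a+1$.

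Divide row $a$ of the determinant by $U_r(p_a)$, so that the first column consists of ones, and take differences of consecutive rows. The determinant becomes

$$\prod_aU_r(p_a)\int\det\big(V_{r+1}^b(q_a)\big)\,d\nu_1(q_1)\cdots d\nu_{k-r}(q_{k-r}),$$

which is positive by the induction hypothesis. The case $r=1$ proves the lemma. □

### 3.2 A Rule of Signs for Profiles

Lemma 1 concerns infinitesimal changes. For finite changes we use the following theorem of Gale and Nikaidô [7]. *If $F$ is differentiable on a closed box and all principal minors of its Jacobian are positive there, then $x\ge a$ and $F(x)\le F(a)$ imply $x=a$.* Vector inequalities are coordinatewise.

Our minors can vanish on the boundary of the box, where demands coincide. The next lemma allows for this.

**Lemma 2.** *Let $F:[0,1]^k\to\mathbb R^k$ be $C^1$ with $F(0)=0$. Suppose that, at each $t$, all principal minors of $DF(t)$ indexed by subsets of $\{b:0<t_b<1\}$ are positive. Then:*

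(a) *$F(1,\ldots,1)$ has a positive coordinate.*

(b) *There is a $t$ with $F(t)\ge0$, $t_1F_1(t)>0$, and $t_bF_b(t)=0$ for all $b\ge2$.*

*Proof.* For $t$ in the open cube, neither $F(t)\le F(0)$ nor $F(1,\ldots,1)\le F(t)$ can hold. Indeed, $F$ is locally invertible at $t$, so a small move of $t$ would make the inequality strict in every coordinate. The corner could then be moved slightly into the open cube, contradicting the Gale–Nikaidô theorem.

The same argument applies on each face through the origin. Thus every $t$ in the simplex $S=\{t\ge0:\sum_bt_b=1/2\}$ has a coordinate with $t_b>0$ and $F_b(t)>0$. Consequently

$$\varphi_b(t)=\frac{t_b\max(F_b(t),0)}{\sum_ct_c\max(F_c(t),0)}$$

defines a continuous map from $S$ to the standard simplex. It sends each face into the corresponding face, so it is onto, by a standard consequence of Brouwer's theorem.

A preimage $t$ of an interior point lies in the open cube, and all coordinates of $F(t)$ are positive. If (a) failed, we would have $F(1,\ldots,1)\le F(t)$, which was excluded above. For (b), take a limit point of preimages of interior points tending to $(1,0,\ldots,0)$. □

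**Theorem 1.** *Let $d\ne e$ be paths, let $p_1,\ldots,p_k$ be a sweep, and let $\sigma=\pm1$. If*

$$\sigma(-1)^{a-1}\big(\theta_e(p_a)-\theta_d(p_a)\big)\ge0,\qquad a=1,\ldots,k,\tag{3.2}$$

*then $d-e$ has the pattern $(\sigma,k)$.*

*Proof.* Say that $d-e$ has *$r$ runs with first sign $\sigma_1$* if the indices split into consecutive intervals $R_1,\ldots,R_r$ such that $\sigma_b(d_i-e_i)$ is nonnegative and not identically zero on $R_b$, where $\sigma_b=\sigma_1(-1)^{b-1}$. In this case, for a sweep $q_1,\ldots,q_r$ and $t\in[0,1]^r$, put

$$d_i(t)=e_i+t_b(d_i-e_i)\quad(i\in R_b),\qquad F_a(t)=\sigma_a\big(\theta_e(q_a)-\theta_{d(t)}(q_a)\big).\tag{3.3}$$

If $i\in R_b$ and $j\in R_{b+1}$ are finite, then

$$\min(d_i,e_i)\ge\max(d_j,e_j),\tag{3.4}$$

because the differences have opposite signs and both sequences are nonincreasing. Hence $d(t)$ is a path.

By (2.2), $F$ is smooth. Put $u_i=d_i(t)$ for finite $i$, and $u_\infty=0$. Then

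$$\frac{\partial F_a}{\partial t_b}=\sigma_a\sigma_b\sum_{i\in R_b}|d_i-e_i|\,K_{d(t)}(q_a,u_i),$$

and the sum converges absolutely.

Consider a principal minor indexed by runs with $0<t_b<1$. The signs $\sigma_a\sigma_b$ cancel. Expand the minor by choosing from each of these runs one index with $d_i\ne e_i$. For a finite chosen index, $u_i$ lies strictly between $d_i$ and $e_i$. By (3.4), the chosen values $u_i$ are therefore strictly decreasing. Every term of the expansion is positive by Lemma 1, so Lemma 2 applies. Part (a) gives

$$\sigma_a\big(\theta_e(q_a)-\theta_d(q_a)\big)>0\quad\text{for some }a .\tag{3.5}$$

Now suppose that $d-e$ lacks the pattern $(\sigma,k)$. Then it has either $r\le k$ runs with first sign $-\sigma$, or $r<k$ runs with first sign $\sigma$. In the first case apply (3.5) to $p_1,\ldots,p_r$, and in the second to $p_2,\ldots,p_{r+1}$. Either way, (3.2) is contradicted. □

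In particular, if $d-e\neq0$ changes sign $s$ times, then along any sweep the two profiles agree at no more than $s$ points and cross at most $s$ times. The rule has a converse.

**Lemma 3.** *Suppose $d-e$ has $k$ runs with first sign $\sigma$, and let $p_1,\ldots,p_k$ be a sweep. There is a path $d'$, differing from $e$ only where $d$ does, such that*

$$\sigma\big(\theta_e(p_1)-\theta_{d'}(p_1)\big)>0,\qquad\theta_{d'}(p_a)=\theta_e(p_a)\quad(a\ge2).$$

*Proof.* Apply Lemma 2(b) to the map (3.3), and put $d'=d(t)$. Since $t_1>0$, we have $d'\ne e$. The inequality $F(t)\ge0$ is (3.2) for $d'$, so $d'-e$ has the pattern $(\sigma,k)$. This requires every $t_b$ to be positive. Hence $F_b(t)=0$ for $b\ge2$. □

### 3.3 Extremal Paths

Consider a row of *slots* with alternating signs, the first being $\sigma$. We list the stages of a path in the slots, in nonincreasing order of demand, under these rules:

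- A $+$ slot holds one stage, possibly of demand zero.
- A $-$ slot holds one or more stages of equal demand, unless it is the last slot.
- If the last slot is a $-$ slot, it holds the latency. Otherwise the latency is zero.

A path is of *type* $(\sigma,n)$ if it can be listed in this way in at most $n$ slots. The first cases are as follows, each including its degenerate forms.

| $n$ | type $(+,n)$ | type $(-,n)$ |
|---|---|---|
| 1 | one stage | latency only |
| 2 | one stage, latency | equal stages, one stage |
| 3 | one stage, equal stages, one stage | equal stages, one stage, latency |

Any path can be listed *greedily*, possibly in infinitely many slots. A $+$ slot takes the next stage. A $-$ slot takes the next stage and all later ones of the same demand. Once no positive demand is left, a $+$ slot takes a zero stage and a $-$ slot takes the latency. We stop after the latency slot, or after a $+$ slot if neither positive demand nor positive latency remains.

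**Lemma 4.** *For $n\ge1$, the following are equivalent:*

(a) *$e$ is of type $(\sigma,n)$.*

(b) *There is no path $d$ for which $d-e$ has the pattern $(\sigma,n+1)$.*

(c) *The greedy listing of $e$ with first sign $\sigma$ uses at most $n$ slots.*

*If they fail, some $d-e$ has exactly $n+1$ runs with first sign $\sigma$.*

*Proof.* Clearly (c) implies (a).

Assume (a), and assign all unlisted indices to the last slot. If $d_i-e_i$ has the strict sign of its slot, then no later index in that slot has the opposite strict sign. We check the four cases.

- A $+$ slot that is not last contains only one index.
- In a last $+$ slot, all later entries of $e$ vanish, so the later differences are nonnegative.
- In a $-$ slot that is not last, $d_i-e_i$ is nonincreasing.
- In a last $-$ slot, only the index $\infty$ can have a negative difference.

By induction, the $a$th index of a pattern starting with $\sigma$ lies in slot $a$ or later. This proves (b).

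Finally, suppose (c) fails. In each of the first $n+1$ greedy slots, slightly raise the stage of a $+$ slot, and slightly lower the last entry of a $-$ slot. By the greedy rule, a raised stage is strictly smaller than its predecessor, if it has one. A lowered stage is strictly larger than its successor, and a lowered latency is positive. The result is therefore a path $d$, and $d-e$ has exactly $n+1$ nonzero entries, alternating from $\sigma$. So (b) fails. □

Now let $y_1,\ldots,y_n$ be the exact throughputs of an unknown path on a sweep $p_1,\ldots,p_n$. Call a path $d$ *consistent* if $\theta_d(p_a)=y_a$ for all $a$. Call a point $p$ *insertable* if adding it gives a sweep of $n+1$ points. At a fixed window $W>n$, every unmeasured RTT is insertable. So is every point with a larger window and an RTT of at most $\tau_1$.

**Theorem 2.** *There is exactly one consistent path $A$ of type $(+,n)$, and exactly one consistent path $B$ of type $(-,n)$. Every consistent path $d$ satisfies the following.*

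(i) *If $p$ is insertable and $j$ of the measured points precede it, then*

$$(-1)^j\theta_A(p)\le(-1)^j\theta_d(p)\le(-1)^j\theta_B(p).$$

*The left inequality is strict unless $d=A$, and the right one is strict unless $d=B$.*

(ii) *The bottleneck demand satisfies $B_1\le d_1\le A_1$.*

*Proof.* We first prove existence. Let $p_0=(W_1+1,\tau_1)$, and take a sequence of consistent paths along which $\theta_d(p_0)$ tends to its infimum. Write $\gamma=d_\infty+\sum_{i<\infty}d_i$. By (2.2), $y_1\le W_1/(\tau_1+\gamma)$, so $\gamma$ is bounded. Pass to a subsequence along which $\gamma$ and each $d_i$ with $i<\infty$ converge. Define

$$A_i=\lim d_i,\qquad A_\infty=\lim\gamma-\sum_{i<\infty}A_i .$$

Fatou's lemma gives $A_\infty\ge0$. Since $d_i\le\gamma/i$, dominated convergence shows that each $\pi_j$ with $j\ge2$ tends to its value for $A$. So does $\pi_1$, by the choice of $A_\infty$. Thus $A$ is consistent and minimizes $\theta_d(p_0)$ among consistent paths.

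If $A$ were not of type $(+,n)$, Lemmas 4 and 3, applied to $p_0,\ldots,p_n$, would give a consistent path with smaller throughput at $p_0$. Hence $A$ is of type $(+,n)$. In the same way, a maximizer $B$ exists and is of type $(-,n)$.

Next let $A$ be any consistent path of type $(+,n)$, and let $d\ne A$ be consistent. Suppose $(-1)^j(\theta_A(p)-\theta_d(p))\ge0$. The difference vanishes at the other $n$ points of the enlarged sweep, so (3.2) holds with $e=A$, $\sigma=+1$ and $k=n+1$. By Theorem 1, $d-A$ has the pattern $(+,n+1)$, contrary to Lemma 4. This proves the left inequality in (i), with strictness. The right one is symmetric.

Two distinct consistent paths of the same type would each have strictly smaller throughput than the other at $p_0$. This proves uniqueness.

For (ii), let $d\ne A$. Then $\theta_d(p_0)>\theta_A(p_0)$, so Theorem 1 gives $d-A$ the pattern $(-,n+1)$. If $d_1>A_1$, prefixing the index 1 gives the pattern $(+,n+2)$, contrary to Lemma 4. The bound by $B_1$ is symmetric. □

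Since $A$ and $B$ are themselves consistent, none of these bounds can be improved. They are also easy to check: any path of the right type that matches the data, however it was found, is the extremal one.

As a small illustration, let $W=3$, and suppose the throughputs at $\tau=1$ and $\tau=4$ are $33/49$ and $57/128$. Then $B$ has two stages of demand 1, and $A$ has one stage of demand about $1.33$ with latency about $0.73$. At $\tau=2.5$, monotonicity only confines the throughput to $[0.445,0.674]$. Theorem 2 confines it to $[0.546,0.548]$, for any number of stages.

### 3.4 Number of Measurements

Say that a sweep *identifies* $e$ within a class of paths if no other path in the class has the same throughputs on it.

**Theorem 3.** *Consider any sweep of $n\ge1$ points.*

(i) *It identifies $e$ among all paths if and only if $e$ is of both types $(+,n)$ and $(-,n)$.*

(ii) *If $e$ has exactly $m\ge1$ stages, with distinct demands, this condition is $n\ge m+1$ when $e_\infty=0$, and $n\ge m+2$ when $e_\infty>0$. If $e$ has $j$ distinct positive demands, with any multiplicities, then $n\ge2j+2$ suffices.*

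(iii) *Within the class of paths with at most $m$ stages and a given latency, every path is identified when $n\ge m$. No path with $m$ distinct positive demands is identified when $n<m$.*

*Proof.* If $e$ is the only consistent path, then $A=B=e$. Conversely, if $e$ is of both types, then $A=B=e$ by uniqueness, and the strict inequalities of Theorem 2 at $p_0$ exclude any other consistent path. This proves (i).

For (ii), count greedy slots and use Lemma 4. The $m$ distinct stages fill $m$ slots. If slot $m+1$ is a $+$ slot, the total is $m+1$ without latency and $m+2$ with it. If it is a $-$ slot, the totals are $m$ and $m+1$. Each case occurs for one choice of $\sigma$. In general, each distinct demand fills at most two slots, and at most two more follow.

For (iii), agreement of two distinct paths at $m$ points gives their difference both patterns $(+,m)$ and $(-,m)$. This needs at least $m+1$ nonzero entries, whereas the paths differ in at most $m$. If $n<m$, perturb the first $n+1$ demands slightly with alternating signs, and apply Lemma 3 to $p_0,\ldots,p_n$. □

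Thus the placement of the RTTs has no effect on identifiability. It does affect the accuracy of the bounds, which we consider next.

## 4 Accuracy and Confidence Estimates

We first bound the gap between consistent profiles on a grid that is fine in $\log\tau$.

**Theorem 4.** *Fix $W$. Suppose the profiles of $d$ and $e$ agree at $\tau_1<\cdots<\tau_n$, where $\log(\tau_{a+1}/\tau_a)\le\Delta$. Let $J$ be an integer with $1\le J\le\min\{n/2,\,1/(\Delta\sqrt W)\}$. Then, for all $\tau\in[\tau_1,\tau_n]$,*

$$\frac{|\theta_d(W,\tau)-\theta_e(W,\tau)|}{\theta_d(W,\tau)+\theta_e(W,\tau)}\le15\sqrt J\,e^{-J}.$$

*Proof.* Take either path, and write $\theta(\tau)$ for its profile. We have $G_W(\tau)=\sum_{l=0}^Wc_l\tau^l$ with $c_l\ge0$. Let $N$ take the value $l$ with probability $c_l\tau^l/G_W(\tau)$. Then

$$\mathbf EN=\tau\theta,\qquad\operatorname{Var}N=\tau(\tau\theta)'=\tau\theta+\tau^2\theta'.$$

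By Lemma 1, $\theta'=-K(p,0)<0$. Hence $\operatorname{Var}N\le W$, $\theta$ is decreasing, and $\tau\theta$ is nondecreasing.

Put $h=W^{-1/2}$. For real $|\phi|\le h$,

$$|G_W(\tau e^{i\phi})|\ge G_W(\tau)\,\mathbf E\cos\big(\phi(N-\mathbf EN)\big)\ge G_W(\tau)/2 .$$

Also $|G_{W-1}(\tau e^{i\phi})|\le G_{W-1}(\tau)$. These inequalities hold for every $\tau>0$. Therefore $w\mapsto\theta(\tau e^w)$ is holomorphic on the disc $|w|\le h$, where

$$|\theta(\tau e^w)|\le2\theta(\tau e^{\operatorname{Re}w})\le2e\,\theta(\tau).$$

Let $f(w)=\theta_d(W,\tau e^w)-\theta_e(W,\tau e^w)$. At least $J$ measured RTTs lie on one side of $\tau$. They give zeros $w_1,\ldots,w_J$ of $f$ with $|w_l|\le l\Delta\le lh/J$. By Jensen's inequality for zeros in a disc,

$$|f(0)|\le2e\,\big(\theta_d(W,\tau)+\theta_e(W,\tau)\big)\,\frac{J!}{J^J}.$$

The claim follows from $J!/J^J\le e\sqrt J\,e^{-J}$ and $2e^2<15$. □

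For $A$ and $B$, this shows that the envelopes close exponentially fast in the density of the grid, uniformly in the number of stages. The estimate needs on the order of $\sqrt W$ RTTs per octave before it is informative, so it says nothing about the coarse grids of [15]. Theorem 2 has no such restriction.

Now suppose that at each point $p_a$ of a sweep we take $M$ independent measurements in $[0,b]$, with mean $\theta_d(p_a)$. Let $\bar y_a$ be their average. For $\varepsilon>0$, let $\mathcal E$ be the set of paths $e$ of type $(+,n)$ or $(-,n)$ with $|\theta_e(p_a)-\bar y_a|\le\varepsilon$ for all $a$.

**Corollary 1.** *With probability at least $1-2ne^{-2M\varepsilon^2/b^2}$, we have*

$$\inf_{e\in\mathcal E}\theta_e(p)\le\theta_d(p)\le\sup_{e\in\mathcal E}\theta_e(p)$$

*simultaneously for all insertable $p$, and $\inf_{\mathcal E}e_1\le d_1\le\sup_{\mathcal E}e_1$. These limits are unchanged if $\mathcal E$ is replaced by the set of all paths that fit the averages within $\varepsilon$.*

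*Proof.* If a path fits the averages within $\varepsilon$, the two extremal paths for its exact throughputs belong to $\mathcal E$. They bound it by Theorem 2. The true path fits with the stated probability, by Hoeffding's inequality [9] and a union bound. □

Within the model, this band needs no further assumption on the noise distribution and no bound on the number of stages. It is the narrowest band implied by the $n$ confidence intervals.

## 5 Generic Bounding and Fitting Methods

**Shape constraints.** The sigmoid fits of [15], and nonparametric S-shaped regression [6], do not depend on a queueing model and so apply more widely. A shape constraint alone, however, cannot give the rate in Theorem 4. Replacing a concave or convex arc between adjacent RTTs by its chord preserves both the shape and the data. Where the curvature is nonzero, this changes the profile by order $\Delta^2$.

**Queueing bounds and estimation.** Balanced job bounds [20] and geometric bounds [5] compute limits on throughput from information about the demands. Our bounds start from end-to-end throughputs alone. Awad and Menascé [3] fit demands to black-box measurements by nonlinear optimization. In the single-class model considered here, Theorems 2 and 3 determine when throughput data have a unique fit and how far competing fits can differ. Other inference methods use queue-length samples [19], or end-to-end observations of open networks [10].

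The case $k=1$ of Theorem 1 is the familiar monotonicity of throughput in the demands. Sra [17] recently used closed networks to prove convexity of the ratios $h_k/h_{k-1}$ of complete symmetric polynomials, which are cycle times without delay. We know of no earlier crossing bound of arbitrary order for throughput, or of sharp envelopes from measurements at arbitrary RTTs.

**Power sums.** The closest mathematical results concern the sums $\sum_id_i^{\,\alpha}$. Ursell [18] showed that their extreme values, given other such sums, occur at alternating multiplicity patterns. Related results are due to Arnold [2] and Kostov [12], and Acevedo et al. [1] treat an unbounded number of variables. Any $m$ power sums with distinct positive integer exponents determine $m$ positive numbers [14].

These results cover one special sweep. At a single RTT with windows $n,n-1,\ldots,1$, the throughputs determine $\pi_1,\ldots,\pi_n$ by (2.2), and the existence of the extremal paths is essentially the power-sum theorem. In the setting of [15], the window is fixed and the RTT varies. Each measurement is then a rational function of $\pi_1,\ldots,\pi_W$, with $W$ typically far larger than $n$, and that reduction is unavailable.

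## 6 Conclusions

For loss-free product-form paths with single-server stages and a known window, we determined what finitely many points of a throughput profile imply. Two paths of a prescribed form give the best bounds on the rest of the profile and on the bottleneck rate. A count of slots gives the exact number of RTTs needed to identify a path.

We have not tested the bounds on measured transfers, and we give no complexity bound for finding the extremal paths. It would be useful to treat unknown windows, multi-server stages and congestion-control dynamics. It is also open whether RTTs chosen adaptively, for example where the envelopes are farthest apart, can replace the factor $\sqrt W$ in Theorem 4 by a power of $\log W$.
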